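# Integral representations of disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed integer representation of a disjunction is called integral if its continuous relaxation becomes integral whenever the original variables are fixed to a feasible value. Hooker and Osorio determined when the big-$M$ representation has this property. This paper determines when a finite union of compact convex sets has any closed convex representation with the property, in 0–1 or general integer variables. The connected components of the union must be convex, and every family of two or more components must have two members that are faces of its convex hull. These conditions are also sufficient, and $O(m^2\log m)$ general integer variables are then enough for $m\ge2$ components. For disjoint rational polytopes, the conditions can be checked and a linear representation constructed in polynomial time. A representation in 0–1 variables exists under the same conditions, but it may require exponentially many variables.

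## 1. Introduction

The relaxation of a disjunctive constraint can assign fractional values to the integer variables at a point that already satisfies the disjunction. A branching algorithm may then continue to branch for no reason. Hooker and Osorio [6, Theorem 4] gave a necessary and sufficient condition for the big-$M$ formulation to be free of this defect. The condition is rarely met, and one may ask whether the fault lies with the formulation or with the disjunction. That question is answered here for bounded disjunctions.

### 1.1. General form of a representation

Throughout, $S\subset\mathbb R^n$ is a nonempty finite union of compact convex sets. Its connected components are $S_t$, $t\in T$, and $m=|T|$.

A *representation* of $S$ is a closed convex set $Q\subset\mathbb R^n\times\mathbb R^k$ such that
$$S=\{x\mid (x,y)\in Q\text{ for some }y\in\mathbb Z^k\}.$$
It is a *0–1 representation* if $Q\subset\mathbb R^n\times[0,1]^k$. A model may also contain auxiliary continuous variables, in which case $Q$ is the projection of its relaxation onto $(x,y)$. This projection is closed whenever the relaxation is polyhedral or compact.

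The *fiber* over $x$ is $P_x=\{y\mid(x,y)\in Q\}$. The representation is *integral* if
$$P_x=\operatorname{conv}(P_x\cap\mathbb Z^k)\quad\text{for all }x\in S. \tag{1}$$
For bounded fibers this says that all extreme points of $P_x$ are integral, which is the property studied in [6].

### 1.2. Motivation for integrality

Suppose that $Q$ is intersected with arbitrary convex side constraints on $x$. If $(\bar x,\bar y)$ is an extreme point of the intersection, then $\bar y$ is an extreme point of $P_{\bar x}$. So under (1), a fractional $\bar y$ always signals a real violation of the disjunction. The more familiar requirement that the extreme points of $Q$ itself have integral $y$ gives no such guarantee.

### 1.3. Aim of this paper

The aim is to characterize the sets $S$ that have an integral representation. The answer is the following.

**Two-face condition.** *Every component $S_t$ is convex, and for every $U\subset T$ with $|U|\ge2$, at least two of the sets $S_t$, $t\in U$, are faces of $\operatorname{conv}\bigcup_{s\in U}S_s$.*

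As usual, a face of a convex set $C$ is a convex subset that contains every segment of $C$ whose relative interior it meets. The condition will be shown necessary even when nonlinear convex constraints and unbounded integer variables are allowed. It is sufficient even when only 0–1 variables are allowed, and linear constraints are enough when $S$ is a union of polytopes.

### 1.4. Previous work

The closest result is the theorem of Hooker and Osorio, restated below as Theorem 1. It concerns one formulation, which has one 0–1 variable per disjunct. No extension of it to arbitrary formulations seems to have appeared.

Representability without requirement (1) was characterized by Jeroslow and Lowe [9] for rational linear models and by Lubin, Vielma and Zadik [10] for convex ones. Xu, Wei and Yu [15] recently characterized the compact representable sets. Every set $S$ considered here is representable in this weaker sense.

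Integral fibers are used by Bader et al. [1] and by van der Hulst and Walter [7] to remove integrality constraints from a given model. There the fibers lie over integer values of some of the variables. Here they lie over all points of $S$, and the model is to be found.

### 1.5. Other approaches

Most work on the strength of disjunctive formulations concerns the convex hull, and *ideal* formulations, whose extreme points have integral $y$. Balas's formulation [2] is the basic example, and Conforti, Di Summa and Faenza [3] studied the optimality of its size. Vielma [14] and Qu and Lee [11] gave conditions under which formulations without copies of the variables describe the hull. Dash, Günlük and Hildebrand [4] compared ways of replacing integer variables with 0–1 variables.

Several known ideas enter the constructions below. Vielma's embedding formulations [13] attach a 0–1 vector to each disjunct and take the convex hull. The same is done here with a polytope in place of the vector. The orderings of Section 4.2 are shelling orders of the kind found in the theory of convex geometries [5]. Section 4.4 replaces a bit with the parity of a block of bits, a standard device in complexity theory, and it uses Jeroslow's description of the parity polytope [8].

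### 1.6. Outline of the paper

Section 2 illustrates the two-face condition. Section 3 states the characterization (Theorem 2), proves necessity, and recovers the Hooker–Osorio theorem. Section 4 proves sufficiency by two constructions. Section 5 gives a polynomial algorithm for disjoint rational polytopes (Theorem 3) and bounds the number of 0–1 variables required (Theorem 4).

## 2. Modeling examples

The following examples anticipate the results of Section 3.

### 2.1. Semicontinuous variables

Let $S=\{0\}\cup[s_1,s_2]$ with $0<s_1<s_2$. It is observed in [6] that the usual formulation of $S$ is not integral. Since $[s_1,s_2]$ is not a face of $[0,s_2]$, no other representation is integral either. The same holds for any disconnected $S$ with a full-dimensional component, and for any connected $S$ that is not convex.

### 2.2. Discrete variables

The disjunction $(x=0)\vee(x=1)\vee(x=2)$ has no integral representation with one indicator variable per disjunct. Yet the representation $x=y_1+y_2$, $y\in[0,1]^2$, is integral. It succeeds by assigning two integer vectors to the point $x=1$. In fact every finite set satisfies the two-face condition, because a polytope with more than one point has at least two vertices.

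### 2.3. Overlapping fibers

Consider the four components
$$S_1=[1,2]\times\{0\},\quad S_2=\{0\}\times[1,2],\quad S_3=\{(-3,1)\},\quad S_4=\{(1,-3)\}.$$
The points $S_3,S_4$ are faces in every family that contains them. The segment $S_1$ is a face when $S_4$ is absent, and $S_2$ is a face when $S_3$ is absent. This leaves only the families $\{S_2,S_3\}$ and $\{S_1,S_4\}$, each of which is a vertex and the opposite edge of a triangle. So the two-face condition holds.

In an integral representation the fiber is a fixed set $Y_1$ over $S_1$ and a fixed set $Y_2$ over $S_2$ (Lemma 1). The origin lies in $\operatorname{conv}S$, so $P_0\neq\emptyset$. Convexity gives $\frac12P_0+\frac12Y_i\subset Y_i$, and by iteration $P_0\subset Y_i$, for $i=1,2$. Thus $Y_1$ and $Y_2$ must intersect, although they can share no integer point. This is the main difficulty that a construction must overcome.

### 2.4. Large obstructions

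For $m\ge3$, let $r_1,\dots,r_m\in\mathbb R^{m-1}$ sum to zero, with any $m-1$ of them linearly independent. Let $S_t$ be the segment from $r_t$ to $2r_t$. In a proper subfamily every member is a face, by linear independence. In the whole family no member is a face, because $r_t=\frac12(2r_t)+\frac1{2m}\sum_sr_s$. So the two-face condition cannot be restricted to families of bounded size.

## 3. Integral representations

Let $\Delta(U)$ denote the set of probability vectors supported in $U$, and let $e_t$ be a unit vector. For $\mu\in\Delta(T)$, write $\mu(U)=\sum_{s\in U}\mu_s$. Sums of sets are Minkowski sums. The identity $(\alpha+\beta)C=\alpha C+\beta C$, for convex $C$ and $\alpha,\beta\ge0$, will be used freely.

### 3.1. The characterization

The big-$M$ relaxation of the disjunction $\bigvee_{i\in I}A^ix\ge a^i$ over a box $X$ is
$$A^ix\ge a^i-M^i(1-y_i),\ \ i\in I,\qquad x\in X,\quad y\in\Delta(I), \tag{2}$$
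where $M^i$ is large enough that system $i$ holds throughout $X$ when $y_i=0$.

**Theorem 1** (Hooker and Osorio [6]). *Suppose that the feasible set of no disjunct lies within that of another. Then (2) is integral if and only if, for all $i\ne i'$, it forces $y_i=0$ whenever $x$ satisfies disjunct $i'$.*

The main result covers all representations.

**Theorem 2.** *For a nonempty finite union $S$ of compact convex sets, the following are equivalent.*

(a) *$S$ has an integral representation.*

(b) *$S$ has an integral 0–1 representation.*

(c) *$S$ satisfies the two-face condition.*

*If these hold and $m\ge2$, then $S$ has a compact integral representation with $O(m^2\log m)$ integer variables, where the implied constant is absolute. If $S$ is a finite union of polytopes, this representation and the one in* (b) *can be taken to be polytopes.*

Clearly (b) implies (a). Lemmas 1–3 show that (a) implies (c), and Section 4 proves the rest.

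### 3.2. Fibers over a component

The proof of Theorem 1 in [6] applies an intermediate value argument to a coordinate $y_i$. A similar argument works in general when it is applied to a distance function.

**Lemma 1.** *Let $Q$ be an integral representation of $S$. Then $P_x$ is the same set $Y_t$ for all $x\in S_t$. For every integer point $\sigma\in Y_t$,*
$$\{x\mid(x,\sigma)\in Q\}=S_t. \tag{3}$$
*In particular, each $S_t$ is convex, and no two of the sets $Y_t$ share an integer point.*

**Proof.** Fix $\sigma\in\mathbb Z^k$. For $x\in\operatorname{conv}S$ the fiber $P_x$ is closed and nonempty, and
$$d(x)=\min\{\|y-\sigma\|_1\mid y\in P_x\}$$
is a convex function of $x$. If $x\in S$, then by (1) a minimizer lies in the convex hull of finitely many integer points of $P_x$. So $d(x)$ is the value of a linear program with integer data, and it is rational.

Suppose that the segment from $x$ to $x'$ lies in $S$ and that $\sigma\in P_x$. On the open segment $d$ is continuous and rational, and therefore constant. The constant is zero, because $d((1-\theta)x+\theta x')\le\theta d(x')$ for all $\theta\in(0,1)$. Since $Q$ is closed, $\sigma\in P_{x'}$.

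Because $S$ is a finite union of compact convex sets, any two points of a component are joined by a polygonal path in $S$. Their fibers therefore contain the same integer points, and they are equal by (1). Finally, the left side of (3) is a convex subset of $S$ that contains the component $S_t$, so it equals $S_t$. □

If $m=1$ and $S$ is convex, $S\times\{0\}$ is an integral 0–1 representation. In proving Theorem 2 it can therefore be assumed that $m\ge2$ and that the components are convex.

### 3.3. Margins

It is useful to measure how firmly a component is a face. Define
$$W_t=\Big\{\mu\in\Delta(T\setminus\{t\})\ \Big|\ \Big(\sum_s\mu_sS_s\Big)\cap\operatorname{aff}S_t\ne\emptyset\Big\}.$$
This set is compact. For $t\in U\subset T$, the *margin* of $t$ in $U$ is
$$g(t,U)=\min\{\mu(T\setminus U)\mid\mu\in W_t\},$$
with $g(t,U)=1$ if $W_t$ is empty. Note that the margin does not decrease when $U$ shrinks.

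**Lemma 2.** (i) *If $\lambda\in\Delta(T)$, $\lambda_t<1$, and $\sum_s\lambda_sS_s$ meets $S_t$, then $(\lambda-\lambda_te_t)/(1-\lambda_t)\in W_t$.*

(ii) *If $\mu\in W_t$, then $(1-\varepsilon)S_t+\varepsilon\sum_s\mu_sS_s$ meets $S_t$ for some $\varepsilon\in(0,1)$.*

(iii) *For $t\in U$, the set $S_t$ is a face of $\operatorname{conv}\bigcup_{s\in U}S_s$ if and only if $g(t,U)>0$.*

**Proof.** If $x=\lambda_tx'+(1-\lambda_t)z$ with $x,x'\in S_t$, then $z\in\operatorname{aff}S_t$. This gives (i). If $z\in\operatorname{aff}S_t$ and $x$ is in the relative interior of $S_t$, then $(1-\varepsilon)x+\varepsilon z\in S_t$ for small $\varepsilon>0$. This gives (ii).

The set $S_t$ fails to be a face precisely when one of its points is a convex combination of points of $\bigcup_{s\in U}S_s$ with positive weight on a point outside $S_t$. By (i) and (ii), this happens precisely when some $\mu\in W_t$ is supported in $U$. This gives (iii). □

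For each $U$ with $|U|\ge2$, take the second largest of the numbers $g(t,U)$, $t\in U$, counted with multiplicity. Let $\delta$ be the least of these values. By Lemma 2, the two-face condition holds if and only if $\delta>0$.

### 3.4. Necessity

**Lemma 3.** *If $S$ has an integral representation, then $\delta>0$. If it has an integral 0–1 representation with $k$ integer variables, then $\delta\ge1/(2mk^2)$.*

**Proof.** Choose an integer point $\sigma_r\in Y_r$ for each $r\in T$, and let $d_r(t)$ be the $\ell_1$ distance from $\sigma_r$ to $Y_t$. By Lemma 1, $d_r(t)=0$ if and only if $r=t$. After multiplying all these distances by one positive constant, one has for some $\gamma\ge1$
$$1\le d_r(t)\le\gamma,\qquad r\ne t.$$
In the 0–1 case this holds with $\gamma=k$ and without scaling. This is because $\|y-\sigma_r\|_1$ is affine on the unit cube, so that its minimum over $Y_t$ is attained at a 0–1 vector.

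Let $\mu\in W_t$. Lemma 2(ii) and the convexity of the distance function give $d_r(t)\le(1-\varepsilon)d_r(t)+\varepsilon\sum_u\mu_ud_r(u)$. Hence
$$d_r(t)\le\sum_u\mu_ud_r(u),\qquad r\in T. \tag{4}$$
When $r=t$, the left side is $0$ and the right side is at least $1$.

Now let $|U|\ge2$ and $s\in U$. Define
$$G(u)=\sum_{r\in T}d_r(u)+m\gamma\,d_s(u),\qquad u\in T,$$
so that $0\le G\le2m\gamma^2$. Let $t$ maximize $G$ over $U$. Then $t\ne s$, because $G(s)<m\gamma\le G(u)$ for all $u\ne s$. For any $\mu\in W_t$, inequality (4) and the remark after it yield
$$G(t)+1\le\sum_u\mu_uG(u)\le G(t)+2m\gamma^2\mu(T\setminus U).$$
So $g(t,U)\ge1/(2m\gamma^2)$. Repeating the argument with $t$ in the role of $s$ produces a second element of $U$ with this property. □

### 3.5. One variable per disjunct

Theorem 1 is a special case of the first statement below. The second statement shows how restrictive it is to use one indicator variable per disjunct.

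**Corollary 1.** *Let $S=\bigcup_{i\in I}F_i$, where the $F_i$ are nonempty compact convex sets and none lies within another. Consider representations $Q\subset\mathbb R^n\times\Delta(I)$ with $\{x\mid(x,e_i)\in Q\}=F_i$ for all $i$. Such a $Q$ is integral if and only if $P_x=\{e_i\}$ for all $i$ and all $x\in F_i$. An integral $Q$ of this kind exists if and only if the $F_i$ are pairwise disjoint faces of $\operatorname{conv}S$.*

**Proof.** If $Q$ is integral, then (3) shows that the $F_i$ are components of $S$, and they are distinct by hypothesis. So $e_i$ is the only integer point over $F_i$, and $P_x=\{e_i\}$ for $x\in F_i$. The converse is immediate.

If $Q$ is integral and $\mu\in W_i$, Lemma 2(ii) would put $(1-\varepsilon)e_i+\varepsilon\mu$ in a fiber over $F_i$. So $W_i$ is empty, and $F_i$ is a face by Lemma 2(iii). Conversely, if the $F_i$ are disjoint faces, then $\operatorname{conv}\bigcup_i(F_i\times\{e_i\})$ has fiber $\{e_i\}$ over $F_i$. □

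## 4. Encodings

Assume now that $\delta>0$. Fix $\eta\in(0,\delta]$ and let $K=\lceil m/\eta\rceil$, so that $K\ge2$. Call $t\in U$ *outer in $U$* if $g(t,U)\ge\eta$. Every $U$ with $|U|\ge2$ has two outer elements. An element that is outer in $U$ is outer in every subset of $U$ that contains it.

### 4.1. From encodings to representations

A vector $\mu\in\Delta(T)$ is *admissible for $t$* if its nonzero entries are at least $1/K$ and $t$ is not outer in $\{t\}\cup\operatorname{supp}\mu$. Thus if $t$ is outer in $U$, no vector in $\Delta(U)$ is admissible for $t$.

An *encoding* of $U\subset T$ is a family of nonempty polytopes $Y_t\subset\mathbb R^k$, $t\in U$, with integral vertices and the following properties.

(E1) If $t\in U$ and $\mu\in\Delta(U)$ is admissible for $t$, then $\sum_s\mu_sY_s\subset Y_t$.

(E2) If $\lambda\in\Delta(U)$ and $\sum_s\lambda_sY_s$ contains an integer point, then $\lambda$ is a unit vector.

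It is a *0–1 encoding* if all the $Y_t$ lie in $[0,1]^k$.

**Lemma 4.** *If $(Y_t)$ is an encoding of $T$, then*
$$Q=\operatorname{conv}\bigcup_{t\in T}(S_t\times Y_t) \tag{5}$$
*is a compact integral representation of $S$.*

**Proof.** The first step is to round the vectors of $W_t$.

**Claim.** *Every $\mu\in W_t$ is a convex combination of vectors admissible for $t$.*

The vector $K\mu$ lies in the polytope
$$\Big\{z\ \Big|\ \lfloor K\mu_s\rfloor\le z_s\le\lceil K\mu_s\rceil\text{ for all }s,\ \ \sum_sz_s=K\Big\},$$
whose vertices are integral. Let $z$ be a vertex and $U=\{t\}\cup\operatorname{supp}z$. Each $s\notin U$ has $\mu_s<1/K$, so that $g(t,U)\le\mu(T\setminus U)<m/K\le\eta$. Thus $z/K$ is admissible for $t$, which proves the claim.

The claim and (E1) give $\sum_s\mu_sY_s\subset Y_t$ for all $\mu\in W_t$.

Now $(x,y)\in Q$ if and only if $x\in\sum_s\lambda_sS_s$ and $y\in\sum_s\lambda_sY_s$ for some $\lambda\in\Delta(T)$. If $y$ is integral, then $\lambda$ is a unit vector by (E2), and $x\in S$. Since every $Y_t$ contains an integer point, $Q$ represents $S$.

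Suppose $(x,y)\in Q$ and $x\in S_t$. Either $\lambda=e_t$, or by Lemma 2(i), $\lambda=\lambda_te_t+(1-\lambda_t)\mu$ with $\mu\in W_t$. In both cases $y\in Y_t$. So $P_x=Y_t$, and (1) holds. □

The set (5) also projects onto $\operatorname{conv}S$, and its extreme points have integral $y$. Integrality therefore costs nothing in the strength of the relaxation.

### 4.2. Adding one component

Encodings are built by induction on $|U|$. A singleton is encoded by $\{0\}\subset\mathbb R$.

Let $|U|=p+1\ge2$, and choose an element $w$ that is outer in $U$. Label the other elements $1,\dots,p$ so that each $i$ is outer in $\{i,\dots,p,w\}$. This is possible because at each stage there are two outer elements, one of which is not $w$. Then no vector in $\Delta(U)$ is admissible for $w$, so that (E1) is vacuous for $w$. Furthermore,
$$\mu\in\Delta(U)\text{ admissible for }i\quad\Longrightarrow\quad\mu_j\ge1/K\text{ for some }j<i. \tag{6}$$
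Set $M_l=(2K)^{p+1-l}$ for $l=1,\dots,p$. Downward induction on $l$ gives
$$2+M_l+M_{l+1}+\dots+M_p\le2M_l. \tag{7}$$

The task is to turn an encoding $Y_1,\dots,Y_p\subset\mathbb R^k$ of $U\setminus\{w\}$ into an encoding of $U$. In both constructions $w$ receives the origin. Combinations that avoid $w$ are handled by the old encoding. Combinations that involve $w$ are fractional enough to be rewritten so as to encode the required component.

### 4.3. General integer variables

Let $\rho\ge1$ be an integer with $Y_i\subset[-\rho,\rho]^k$ for all $i$. Let $L=\lceil\log_22k\rceil$, and choose a map $v$ from $\{0,1\}^L$ onto the $2k$ vectors $\pm2Kk\rho\,e_h\in\mathbb Z^k$. Their convex hull is the $\ell_1$ ball of radius $2Kk\rho$.

To the old coordinates $y$, add $p$ *blocks* of coordinates $(b_l,c_l)\in\mathbb R\times\mathbb R^L$. A set described in only some of the coordinates, such as $Y_i$, is understood to be zero in the others. Define the following objects.

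- $u_l$ is the unit vector of coordinate $b_l$.
- $C_l$ is the cube $[-1,1]^L$ in the coordinates $c_l$.
- $B_l$ is the cube with sides $[-1,1]$ in all coordinates of blocks $l+1,\dots,p$, with $B_p=\{0\}$.
- $D_l=\operatorname{conv}\big(C_l\cup(u_l+M_lB_l)\big)$. It contains $0$ and $u_l$.
- $E$ is the convex hull of the $2^L$ points given by $b=0$, $c_1=\dots=c_p=c$, $y=v(c)$, for $c\in\{0,1\}^L$.

The new polytopes are
$$Y'_w=\{0\},\qquad Y'_i=Y_i+E+D_1+\dots+D_{i-1}+u_i,\quad i=1,\dots,p. \tag{8}$$
Informally, the old code is shifted by $v(c)$, and $c$ can be read from the first block with $b_l\neq0$.

**Lemma 5.** *The polytopes (8) form an encoding of $U$.*

**Proof.** They are sums of polytopes with integral vertices, so their vertices are integral. For $\mu\in\Delta(U)$ write $\pi_l=\mu_{l+1}+\dots+\mu_p$. Then
$$\sum_{s\in U}\mu_sY'_s=\sum_{s=1}^p\mu_sY_s+(1-\mu_w)E+\sum_{l=1}^p(\pi_lD_l+\mu_lu_l). \tag{9}$$

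To verify (E1), let $\mu$ be admissible for $i$. Let $j$ be the least index in $\{1,\dots,p\}$ with $\mu_j>0$. By (6), $j<i$ and $\mu_j\ge1/K$.

**Claim.** $\displaystyle\sum_{s=1}^p\mu_sY_s\subset Y_i+\mu_wE+\mu_w\sum_{l=1}^pC_l.$

If $\mu_w=0$, this is (E1) for the old encoding. Otherwise $\mu_w\ge1/K$. Take $y$ in the left side and any $y^0\in Y_i$. Then $(y-y^0)/\mu_w$ has $\ell_1$ norm at most $2Kk\rho$, so it is the $y$-part of a point of $E$. The $c_l$-parts of that point lie in $[0,1]^L$ and can be cancelled by points of the $C_l$. This proves the claim.

For $l\le j$ one has $\pi_l+\mu_l+\mu_w=1$, and therefore
$$D_l\supset\pi_lD_l+\mu_l(u_l+M_lB_l)+\mu_wC_l.$$
Using these inclusions in (8), together with $0\in D_l$ for $j<l<i$, gives
$$Y'_i\supset R+u_i+\mu_jM_jB_j,\qquad\text{where }R=Y_i+E+\sum_{l\le j}(\pi_lD_l+\mu_lu_l+\mu_wC_l).$$
On the other hand, (9) and the claim give
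$$\sum_{s\in U}\mu_sY'_s\subset R+\sum_{l>j}(\pi_lD_l+\mu_lu_l+\mu_wC_l).$$
Let $z$ belong to the last sum over $l>j$. Then $z-u_i$ vanishes outside blocks $j+1,\dots,p$. By (7), its entries have absolute value at most
$$2+\sum_{l>j}M_l\le2M_{j+1}=M_j/K\le\mu_jM_j.$$
So $z\in u_i+\mu_jM_jB_j$, and (E1) follows.

To verify (E2), let $\mu\in\Delta(U)$ be arbitrary, and let $q$ be an integer point of (9). Write
$$q=y+\xi+\sum_lz_l,\qquad y\in\sum_{s=1}^p\mu_sY_s,\quad\xi\in(1-\mu_w)E,\quad z_l\in\pi_lD_l+\mu_lu_l.$$
Let $\beta_l$ be the $b_l$-entry of $z_l$. Then $\mu_l\le\beta_l\le1-\mu_w$. Since $z_l\in D_l$,
$$z_l\in(1-\beta_l)C_l+\beta_l(u_l+M_lB_l). \tag{10}$$

If every $\beta_l$ is zero, then $\mu=e_w$. Otherwise let $l$ be the first index with $\beta_l>0$. For $l'<l$, the vector $z_{l'}$ lies in $C_{l'}$ by (10) and vanishes on block $l$. For $l'>l$, it vanishes on block $l$ by the definition of $D_{l'}$. So the $b_l$-entry of $q$ is $\beta_l$, which must therefore be $1$. It follows that $\mu_w=0$ and, by (10), that $z_l$ has zero $c_l$-part.

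Thus $\xi\in E$ has the same $c_l$-part as $q$, and this part is a vertex of $[0,1]^L$. So $\xi$ is one of the $2^L$ points that define $E$, and it is integral. The $y$-part of $q$ now shows that $y$ is integral. By (E2) for the old encoding, $\mu$ is a unit vector. □

The dimension $k_p$ used for $p$ components satisfies
$$k_1=1,\qquad k_{p+1}=k_p+p\,(1+\lceil\log_22k_p\rceil).$$
If $k_p\le p^4$, the increment is at most $p(3+4\log_2p)$, and so $k_{p+1}\le(p+1)^4$. This bound on the increment therefore holds for all $p$, and summing it gives $k_m=O(m^2\log m)$.

### 4.4. 0–1 variables

The variables of Section 4.3 cannot simply be expanded in binary, as Theorem 4 will show. A second construction is needed. It relies on the following result.

**Lemma 6** (Jeroslow [8]). *The convex hull of the 0–1 vectors with an even (odd) number of ones consists of the points of the unit cube whose $\ell_1$ distance from every 0–1 vector with an odd (even) number of ones is at least $1$.*

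In particular, every point of $[1/K,1-1/K]^K$ belongs to both hulls.

Suppose now that $Y_1,\dots,Y_p\subset[0,1]^k$. Put $N=M_1$ and $f_i=M_i/2$. The $f_i$ are integers with $K\le f_i<N$, and
$$f_j/K\ge2f_i\ge f_i+K,\qquad j<i. \tag{11}$$
Divide each $z\in\{0,1\}^{kN}$ into blocks $z_1,\dots,z_k$ of length $N$. Let $|z_h|$ be the number of ones in block $h$, and let $a(z)\in\{0,1\}^k$ list these numbers modulo $2$. Define
$$V_w=\{0\},\qquad V_i=\{z\mid a(z)\in Y_i,\ |z_h|\ge f_i\text{ for all }h\},\qquad Y'_s=\operatorname{conv}V_s. \tag{12}$$

**Lemma 7.** *The polytopes (12) form a 0–1 encoding of $U$.*

**Proof.** Each $V_i$ is nonempty, because $f_i<N$ permits either parity in each block. The sets $V_s$ are pairwise disjoint, because $f_i>0$ and no two of the $Y_i$ share an integer point. An integer point of $\sum_s\lambda_sY'_s$ is a vertex of the cube, so it belongs to every $V_s$ with $\lambda_s>0$. This proves (E2).

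For (E1), let $\mu$ be admissible for $i$, and take $j<i$ as in (6). Choose any $z^s\in V_s$ for $s\in U$, and let $\bar z=\sum_s\mu_sz^s$. It suffices to construct a random vector $Z\in V_i$ with mean $\bar z$.

First draw a random vertex $\alpha$ of $Y_i$. If $\mu_w=0$, draw it with mean $\sum_s\mu_sa(z^s)$, as (E1) for the old encoding permits. If $\mu_w>0$, any vertex will do. Each block $Z_h$ is now drawn so that it has parity $\alpha_h$, at least $f_i$ ones, and mean $\bar z_h$. There are two cases.

*Case 1: $|z^s_h|\ge f_i$ for every $s\in\operatorname{supp}\mu$.* Then $\mu_w=0$. So the bit $\alpha_h$ has the same distribution as the bit $a(z^s)_h$ when $s$ is drawn from $\mu$. Given $\alpha$, draw $s$ from $\mu$ conditioned on $a(z^s)_h=\alpha_h$, and set $Z_h=z^s_h$. The unconditional distribution of $s$ is $\mu$, so $Z_h$ has the three required properties.

*Case 2: $|z^s_h|<f_i$ for some $s\in\operatorname{supp}\mu$.* Since $|z^j_h|\ge f_j\ge f_i+K$, there is a set $J$ of $K$ positions at which $z^j_h$ is $1$ and $z^s_h$ is $0$. The entries of $\bar z_h$ in $J$ lie in $[1/K,1-1/K]$. By (11), its entries outside $J$ sum to at least $f_j/K-K\ge f_i$.

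The points of a unit cube with coordinate sum at least $f_i$ form a polytope with integral vertices. So the part of $Z_h$ outside $J$ can be drawn with at least $f_i$ ones and the correct mean. This part and $\alpha_h$ determine the parity required in $J$. By Lemma 6, the part in $J$ can be drawn with that parity and the correct conditional mean, whichever parity it is.

The resulting $Z$ has $a(Z)=\alpha\in Y_i$, lies in $V_i$, and has mean $\bar z$. □

This step multiplies the dimension by $(2K)^p$. So $T$ has a 0–1 encoding of dimension
$$(2K)^{m(m-1)/2}. \tag{13}$$

**Proof of Theorem 2.** It was shown in Section 3 that (b) implies (a) and that (a) implies (c). Given (c), Lemmas 4 and 7 yield (b). Lemmas 4 and 5 yield a compact integral representation with $O(m^2\log m)$ integer variables. If $S$ is a finite union of polytopes, each convex component is a polytope, and so is (5). □

## 5. The size of a representation

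### 5.1. A polynomial algorithm

Although the two-face condition refers to exponentially many families, it can be checked greedily. The construction of Section 4.3 also has a short description.

The latter rests on Balas's formulation [2]. If the sets $\{z\mid F^tz+H^t\zeta\ge h^t\text{ for some }\zeta\}$ are nonempty polytopes, then the convex hull of their union is the projection onto $z$ of
$$z=\sum_tz^t,\qquad F^tz^t+H^t\zeta^t\ge\lambda_th^t\ \text{ for all }t,\qquad\sum_t\lambda_t=1,\quad\lambda\ge0. \tag{14}$$

**Theorem 3.** *Let $S$ be given as a union of $m\ge2$ pairwise disjoint nonempty rational polytopes $S_t=\{x\mid A^tx\ge a^t\}$. One can decide in polynomial time whether $S$ has an integral representation. If it does, one can construct in polynomial time a rational linear system, with auxiliary continuous variables and $O(m^2\log m)$ bounded integer variables $y$, whose relaxation projects onto an integral representation in $(x,y)$-space.*

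**Proof.** Standard complexity results for linear programming are used [12]. Equations for $\operatorname{aff}S_t$ can be found in polynomial time. The margin $g(t,U)$ is the minimum of $\mu(T\setminus U)$ subject to
$$\mu\in\Delta(T\setminus\{t\}),\qquad A^sx^s\ge\mu_sa^s\ \ (s\ne t),\qquad\sum_{s\ne t}x^s\in\operatorname{aff}S_t,$$
or $1$ if these constraints are infeasible. These linear programs have polynomial size, uniformly in $U$. The usual determinant bound therefore provides a rational $\eta>0$, computable in polynomial time, that is at most every positive margin.

For each $w\in T$, run the following procedure. Start with $U=T$, and as long as some $t\in U\setminus\{w\}$ has $g(t,U)>0$, delete such a $t$ from $U$.

If a run stops with $|U|\ge2$, then $U$ violates the two-face condition. Conversely, suppose that $U_0$ violates it. Choose $w\in U_0$ so that no other element has positive margin in $U_0$. No element of $U_0\setminus\{w\}$ has positive margin in a superset of $U_0$, so the run for $w$ deletes no element of $U_0$. Hence the condition holds if and only if every run ends with $U=\{w\}$. This test solves $O(m^3)$ linear programs.

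Suppose that the condition holds. Then $\eta\le\delta$, and $\log K$ is polynomially bounded. The orderings of Section 4.2 are found by computing $O(m^3)$ margins. After a step (8), one can replace $\rho$ with $(2Kk+1)\rho+2M_1$. There are $m-1$ steps, so all numbers have polynomial length.

Each final $Y_t$ is a sum of $O(m^2)$ polytopes. Each of these is a point, the convex hull of two boxes, or the convex hull of at most $4k_m$ listed points. By (14) each has a linear description of polynomial size with auxiliary variables, and so does their sum. A last application of (14) describes (5). □

### 5.2. The number of 0–1 variables

The number of general integer variables is bounded in terms of $m$ alone. The number of 0–1 variables is not. For fixed $m$, it is bounded above and below by powers of $1/\delta$, up to constant factors.

**Theorem 4.** *Suppose that $S$ satisfies the two-face condition and $m\ge2$. The least number $k(S)$ of integer variables in an integral 0–1 representation satisfies*
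$$(2m\delta)^{-1/2}\le k(S)\le\big(2\lceil m/\delta\rceil\big)^{m(m-1)/2}.$$
*Moreover, $k(\{0,1,N\})=N$ for every integer $N\ge2$.*

**Proof.** The lower bound is Lemma 3. The upper bound is (13) with $\eta=\delta$.

In an integral 0–1 representation of $\{0,1,N\}$ with $k$ integer variables, take 0–1 vectors $\sigma\in P_0$ and $\tau\in P_N$. The point $\sigma+(\tau-\sigma)/N$ lies in $P_1$ and has $\ell_1$ distance at most $k/N$ from $\sigma$. By Lemma 1, $P_1$ is the convex hull of 0–1 vectors other than $\sigma$. Since the distance from $\sigma$ is affine on the cube, it is at least $1$ throughout $P_1$. So $k\ge N$.

Conversely, let $Q\subset\mathbb R\times[0,1]^N$ be the convex hull of the origin, the points $(1,e_h)$ for $h=1,\dots,N$, and $(N,(1,\dots,1))$. These are its only points with integral $y$, and $x=\sum_hy_h$ holds on $Q$. The fibers over $0$, $1$ and $N$ are therefore the origin, the unit simplex and the all-ones vector. So $Q$ is integral. □

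Thus an integral 0–1 representation of $\{0,1,N\}$ has size exponential in the length of the data. By Theorem 3, the same set has an integral representation of polynomial size with a constant number of general integer variables.

## 6. Conclusions

For a bounded disjunction, it is the geometry of the feasible set that decides whether fractional extreme points over feasible values of $x$ can be avoided.

- If the disjuncts are disjoint faces of their convex hull, one indicator variable per disjunct suffices.
- If only the two-face condition holds, an integral representation still exists. For disjoint rational polytopes it has polynomial size when general integer variables are used, whereas 0–1 variables may force exponential size.
- If the two-face condition fails, as it does for semicontinuous variables, no closed convex representation is integral. This supports the recommendation in [6] that such disjunctions be checked directly for feasibility.

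Neither the bound $O(m^2\log m)$ nor the exponent $m(m-1)/2$ is claimed to be best possible. Unbounded disjunctions have not been considered.
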